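\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\J}{\bar J}
\newcommand{\cJ}{\bar{\mathcal J}}
\newcommand{\g}{{\bm g}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Hel}{D_{\rm H}}

\begin{document}
\title{A Short Proof of Exponential Convergence for Thompson Sampling-Based Learning and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling (TS) designs controllers from a posterior distribution, so its guarantees depend on how quickly that distribution concentrates. The main convergence theorem of Zheng, Shi, Shi, and Wang asserts exponential concentration on a space of reward functions. The known route to this result combines a martingale strong law with a separate estimate of the normalizing constant. This note gives a proof that needs neither. The log posterior odds of the distant reward functions against the nearby ones decrease linearly in mean, and a single observation can change them only by a constant. These two facts give the theorem for the Hellinger distance and the Kullback--Leibler divergence together, and they also give a version with nonrandom constants. The printed theorem leaves two hypotheses unstated, one on the sampling law and one on the support of the prior. We state both and show that the theorem is false if either is dropped.
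\end{abstract}

\begin{IEEEkeywords}
Thompson Sampling, Posterior Consistency, Bounded Differences
\end{IEEEkeywords}

\section{Introduction}
A learning controller is useful only if its uncertainty about the plant shrinks as data arrive. For Thompson sampling (TS) in stochastic control, this has been studied with finitely many parameter values \cite{kim} and with a continuous parameter \cite{banjevic}. Zheng, Shi, Shi, and Wang \cite{zheng} place the prior on a space of reward functions. Their main result \cite[Theorem~2]{zheng} says that the probability of lying outside a neighborhood of the true reward decays exponentially. Their regret and stability analyses both rely on it.

The closest earlier arguments are of three kinds. Martingale arguments go back to Walker \cite[Lemma~1, Theorems~1--2]{walker}, whose two conditions and whose martingale reappear in \cite{zheng}. They control the numerator of the posterior by a martingale strong law. Affinity arguments \cite[Section~5]{walker}, \cite{choi,xing} control a fractional moment of the numerator, using sets on which \emph{every} mixture is separated from the truth. Such uniform separation is not assumed in \cite{zheng}. Both kinds then need a second result, a lower bound on the denominator \cite{schwartz}, \cite[Lemma~4]{bsw}. Concentration arguments form the third kind. Nedi\'c, Olshevsky, and Uribe \cite{nedic} apply the bounded differences inequality \cite{mcdiarmid} to log belief ratios between finitely many hypotheses, and it is applied to posterior-based likelihood ratios for testing in \cite{tuynman}.

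Two obstacles arise in carrying the third approach over to \cite{zheng}. First, there is no union bound over a function space. Second, the separation hypothesis is asymptotic and depends on the sample path. We meet the first by taking the odds between two \emph{sets} of reward functions. Their logarithm is not a sum of independent terms, but it still has bounded differences. We meet the second by using the hypothesis only to estimate a mean, through the chain rule for predictive densities familiar from \cite{barron}. The tools are classical, and the contribution lies in combining them as follows.
\begin{enumerate}
\item The convergence theorem is proved in two short steps, for any prescribed radius and for both divergences (Theorem~\ref{thm:main}). No law of large numbers, martingale limit theorem, variance condition, or denominator lemma is used.
\item The same estimate gives exponential bounds with nonrandom constants for the predictive density itself and for a posterior draw (Corollary~\ref{cor:pred}).
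\item The two hypotheses left unstated in \cite{zheng} are shown to be indispensable (Proposition~\ref{prop:nec}), and a version for adaptively selected controllers is given (Corollary~\ref{cor:adapt}).
\end{enumerate}

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:prelim} proves two elementary inequalities. Section~\ref{sec:main} contains the proof and compares it with the existing one. Section~\ref{sec:ext} examines the hypotheses, and Section~\ref{sec:concl} concludes.

\noindent\textbf{Notation:} Probability, expectation, and variance are written $\Prob$, $\E$, and $\mathbb V$. For probability densities $p,q$ with respect to a measure $\nu$, we put $\KL(p\|q)=\int p\log(p/q)\,{\rm d}\nu$ and
\[
\Hel^2(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2{\rm d}\nu=1-\int\sqrt{pq}\,{\rm d}\nu .
\]

\section{Problem Formulation}\label{sec:problem}
The plant in \cite{zheng} is operated in segments, and the control law $\g_t$ of segment $t$ is taken from a measure space $(\mathcal G,\nu)$. The true reward $\J^*$ is the reciprocal of the cost, normalized to be a probability density on $\mathcal G$. It belongs to a measurable family $\cJ$ of densities, which carries a prior $\Pi_0$. The map $(\J,\g)\mapsto\J(\g)$ is jointly measurable.

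For measurable $A\subseteq\cJ$, the posterior is given by
\begin{equation}\label{eq:post}
\Pi_t(A)=\frac{L_t(A)}{L_t(\cJ)},\quad
L_t(A)=\int_A\prod_{i=1}^t\J(\g_i)\,\Pi_0({\rm d}\J).
\end{equation}
In \cite{zheng} each factor is divided by $\J^*(\g_i)$, which cancels from $\Pi_t$. When $\Pi_0(A)>0$, the restricted predictive density is
\[
\J^t_A=\frac1{\Pi_t(A)}\int_A\J\,\Pi_t({\rm d}\J).
\]
We write $\J^t:=\J^t_{\cJ}$ for the predictive density and $\J_t$ for a draw from $\Pi_t$. The definitions give at once the identity \cite[Eq.~(2)]{walker}
\begin{equation}\label{eq:ratio}
L_{t+1}(A)/L_t(A)=\J^t_A(\g_{t+1}).
\end{equation}

\begin{assumption}\label{as:bound}
There are constants $0<\J_{\min}<\J_{\max}$ such that $\J_{\min}\le\J\le\J_{\max}$ for all $\J\in\cJ$.
\end{assumption}

Let $\rho=\J_{\max}/\J_{\min}$, and let $\mathcal D$ be the set of all densities obeying these bounds. It contains every $\J^t_A$. For $p\in\mathcal D$, let $d(p,\J^*)$ be any one of
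\[
\tfrac12\Hel^2(p,\J^*),\quad \KL(p\|\J^*),\quad D_*(p):=\KL(\J^*\|p).
\]
This covers both choices in \cite{zheng}, with either order of the arguments. Each is convex in $p$, because $-\sqrt x$, $x\log x$, and $-\log x$ are convex. Put
\[
\mathcal B(\delta)=\{p\in\mathcal D:d(p,\J^*)<\delta\},\qquad
\Omega=\mathcal D\setminus\mathcal B(\delta).
\]
Subsets of $\mathcal D$ are intersected with $\cJ$ whenever they are measured.

\begin{assumption}\label{as:sample}
Given the past, $\g_t$ has density $\J^*$. Equivalently, $\g_1,\g_2,\ldots$ are independent with density $\J^*$.
\end{assumption}

\begin{assumption}\label{as:prior}
$\Pi_0(\mathcal B(r))>0$ for every $r>0$.
\end{assumption}

\begin{rem}
Assumption~\ref{as:bound} is part of the definition of $\cJ$ in \cite[Section~IV-B]{zheng}. The other two are not listed in \cite[Theorem~2]{zheng}, but its proof needs them. Step~1 of that proof identifies a conditional expectation with minus a divergence, which amounts to integrating $\g_t$ against $\J^*$. Step~2 requires a lower bound on the normalizing constant, for which Assumption~\ref{as:prior} is the standard hypothesis. Both are explicit in \cite{walker}, and neither can be dropped (Proposition~\ref{prop:nec}).
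\end{rem}

The theorem of \cite{zheng} has two conditions, which presuppose $\Pi_0(\Omega)>0$:
\begin{align}
&\liminf_{t\to\infty}d(\J^t_\Omega,\J^*)>0,\label{eq:C1}\\
&\sum_{t\ge1}t^{-2}\,\mathbb V\big[T_d\big(\J^{t-1}_\Omega(\g_t)/\J^*(\g_t)\big)\big]<\infty,\label{eq:C2}
\end{align}
where $T_d(x)$ is $\log x$ or $\sqrt x-1$. Its conclusion is printed as $\Prob(\J^T\in\Omega)<P_0\exp(-T\epsilon_L)$ a.s., for some $P_0$, $\epsilon_L$, and $\delta$. A large $\delta$ makes $\Omega$ empty, so we treat the stronger statement in which $\delta$ is the radius prescribed in \eqref{eq:C1}. The probability can be read in two ways, which leads to two questions.
\begin{enumerate}
\item Does the posterior mass $\Pi_T(\Omega)$ decay exponentially a.s.? This is the reading used in the proof in \cite{zheng}, where $P_0$ and $\epsilon_L$ depend on the sample path.
\item Does the unconditional probability of the event $\J^T\in\Omega$ decay exponentially?
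\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
Both lemmas below are standard. Their proofs are included so that the full length of the argument is visible.

\subsection{Comparison of Divergences}
\begin{lemma}\label{lem:comp}
Let $C=16\rho$. For $p\in\mathcal D$ and each choice of $d$,
\[
C^{-1}d(p,\J^*)\le D_*(p)\le C\,d(p,\J^*),\qquad d(p,\J^*)\le C/2 .
\]
\end{lemma}
\begin{proof}
For $p,q\in\mathcal D$, the inequalities $-\log x\ge2(1-\sqrt x)$ and $\log x\le x-1$ give the first two bounds in
\[
2\Hel^2(p,q)\le\KL(p\|q)\le\int\frac{(p-q)^2}{q}{\rm d}\nu\le8\rho\Hel^2(p,q).
\]
The third holds because $(\sqrt p+\sqrt q)^2/q\le4\rho$. The claims follow since $\Hel$ is symmetric and at most $1$.
\end{proof}

\subsection{Bounded Differences}
\begin{lemma}[\cite{mcdiarmid}, with a weaker constant]\label{lem:bd}
Let $F$ be a bounded measurable function of $T$ independent random variables. Suppose that changing one argument changes $F$ by at most $c>0$. Then, for $x>0$,
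\[
\Prob(F-\E F\ge x)\le\exp\big(-x^2/(2Tc^2)\big).
\]
\end{lemma}
\begin{proof}
Let $F'$ be $F$ with its last variable integrated out. Then $F'$ satisfies the hypothesis in $T-1$ variables. Moreover, $Y=F-F'$ has mean zero given those variables, and $|Y|\le c$. For $s>0$, convexity gives $e^{sY}\le\cosh(sc)+(Y/c)\sinh(sc)$, so
\[
\E e^{sF}\le\cosh(sc)\,\E e^{sF'}\le e^{s^2c^2/2}\,\E e^{sF'}.
\]
After $T$ such steps, $\E e^{s(F-\E F)}\le e^{Ts^2c^2/2}$. Apply Markov's inequality with $s=x/(Tc^2)$.
\end{proof}

\section{Main Results}\label{sec:main}
The first two subsections answer the two questions of Section~\ref{sec:problem} affirmatively, without using \eqref{eq:C2}. The third compares the argument with the martingale proof.

\subsection{Convergence Analysis of the Posterior}
\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:bound}--\ref{as:prior} are satisfied. Fix $\delta>0$ for which \eqref{eq:C1} holds a.s., or merely with positive probability. Then
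\[
\gamma:=\liminf_{t\to\infty}\E\big[D_*(\J^t_\Omega)\big]>0,
\]
and for every $\epsilon_L\in(0,\gamma)$ there is an a.s.\ finite random variable $P_0$ such that
\begin{equation}\label{eq:main}
\Pi_T(\Omega)<P_0\exp(-T\epsilon_L)\quad\text{for all }T\ge0,\ \text{a.s.}
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:comp} and Fatou's lemma, $\gamma$ is finite and $\gamma\ge C^{-1}\E[\liminf_t d(\J^t_\Omega,\J^*)]>0$. Set
\[
r=(\gamma-\epsilon_L)/3,\qquad U=\mathcal B\big(\min\{r/C,\delta/2\}\big).
\]
Then $\Pi_0(U)>0$ and $D_*\le r$ on $U$. By Jensen's inequality, $D_*(\J^t_U)\le r$ for all $t$. We study the log odds
\[
\Lambda_T=\log\frac{\Pi_T(\Omega)}{\Pi_T(U)}=\log\frac{L_T(\Omega)}{L_T(U)} .
\]

\noindent\textbf{Step 1: the mean.} By \eqref{eq:ratio},
\[
\Lambda_{t+1}-\Lambda_t=\log\big(\J^t_\Omega(\g_{t+1})/\J^t_U(\g_{t+1})\big).
\]
These increments are bounded. Integrating $\g_{t+1}$ against $\J^*$ gives
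\[
\E[\Lambda_{t+1}-\Lambda_t]=\E\big[D_*(\J^t_U)-D_*(\J^t_\Omega)\big]\le r-\E\big[D_*(\J^t_\Omega)\big].
\]
Summing, $\limsup_T\E[\Lambda_T]/T\le r-\gamma=-\epsilon_L-2r$. Hence $\E[\Lambda_T]\le-(\epsilon_L+r)T$ for all $T$ from some nonrandom $T_0$ on.

\noindent\textbf{Step 2: the fluctuation.} Replacing one $\g_i$ by another point multiplies the integrand in \eqref{eq:post} by a factor in $[1/\rho,\rho]$. The same is then true of $L_T(\Omega)$ and $L_T(U)$, so $\Lambda_T$ changes by at most $2\log\rho$. Lemma~\ref{lem:bd} with $x=rT$ gives, for $T\ge T_0$,
\begin{equation}\label{eq:tail}
\Prob(\Lambda_T\ge-T\epsilon_L)\le e^{-\kappa T},\qquad\kappa:=\frac{r^2}{8\log^2\rho}.
\end{equation}
By the Borel--Cantelli lemma, a.s.\ $\Pi_T(\Omega)\le e^{\Lambda_T}<e^{-T\epsilon_L}$ for all large $T$. Thus $P_0=1+\sup_Te^{T\epsilon_L}\Pi_T(\Omega)$ is a.s.\ finite and satisfies \eqref{eq:main}.
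\end{proof}

\begin{rem}
Without Assumption~\ref{as:prior}, let $\gamma_0$ be the $\Pi_0$-essential infimum of $D_*$. The same proof gives \eqref{eq:main} whenever $0<\epsilon_L<\gamma-\gamma_0$, on taking $r=(\gamma-\gamma_0-\epsilon_L)/3$ and $U=\{D_*\le\gamma_0+r\}$. Assumption~\ref{as:prior} says that $\gamma_0=0$.
\end{rem}

\subsection{Convergence Analysis of the Predictive Density}
Because \eqref{eq:tail} compares $\Omega$ with a smaller neighborhood, it also places the posterior mean in $\mathcal B(\delta)$ without enlarging the radius.

\begin{cor}\label{cor:pred}
In the setting of Theorem~\ref{thm:main}, there are nonrandom $P_1,\epsilon_1>0$ such that, for all $T\ge0$,
\[
\Prob(\J^T\in\Omega)<P_1e^{-T\epsilon_1},\qquad
\Prob(\J_T\in\Omega)<P_1e^{-T\epsilon_1}.
\]
\end{cor}
\begin{proof}
The function $d(\cdot,\J^*)$ is at most $\delta/2$ on $U$, at most $\delta$ on $\mathcal B(\delta)$, and at most $C/2$ on $\Omega$. By Jensen's inequality,
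\[
d(\J^T,\J^*)\le\delta-\tfrac{\delta}{2}\Pi_T(U)+\tfrac C2\Pi_T(\Omega).
\]
So $\J^T\in\Omega$ forces $\Lambda_T\ge\log(\delta/C)$. For large $T$, this event has probability at most $e^{-\kappa T}$ by \eqref{eq:tail}. The same bound gives, for $T\ge T_0$,
\[
\Prob(\J_T\in\Omega)=\E[\Pi_T(\Omega)]\le e^{-T\epsilon_L}+e^{-\kappa T}.
\]
Take $\epsilon_1=\min\{\epsilon_L,\kappa\}$, and choose $P_1>2$ large enough to cover the finitely many remaining $T$.
\end{proof}

\subsection{Comparison With the Martingale Proof}
A complete proof along the lines of \cite{walker,zheng} has four parts:
\begin{enumerate}
\item constructing a compensated martingale for each divergence and controlling its variances;
\item applying the martingale strong law, whose usual proof rests on $L^2$ martingale convergence and Kronecker's lemma;
\item converting the result into a bound on the numerator, separately for the two choices of $T_d$;
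\item bounding the denominator from below, by the classical strong law together with Fubini's theorem and Fatou's lemma \cite{schwartz,bsw}.
\end{enumerate}
Here the odds remove the fourth part, since \eqref{eq:ratio} treats $\Omega$ and $U$ in the same line. Step~1 involves only expectations, and the passage to sample paths is the short induction in Lemma~\ref{lem:bd}. Lemma~\ref{lem:comp} only translates between divergences, and Theorem~\ref{thm:main} does not need it when $d=D_*$. The argument also yields the tail bound \eqref{eq:tail}, and with it Corollary~\ref{cor:pred}, which a strong law does not provide.

The saving comes from exploiting Assumption~\ref{as:bound}, which \cite{zheng} imposes throughout. Walker's theorems also cover densities without such bounds, and we make no claim about that case.

\section{Necessity of the Assumptions and an Extension}\label{sec:ext}
\subsection{Necessity of the Sampling and Support Assumptions}
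Algorithm~1 of \cite{zheng} chooses each control law by maximizing a posterior draw. This is not the sampling law used in the proof there. The next result shows that, for a prescribed radius, the theorem cannot be transferred to that rule and cannot hold for arbitrary priors.

\begin{prop}\label{prop:nec}
Let $\cJ=\{p,q\}$ consist of two distinct densities that satisfy Assumption~\ref{as:bound} and attain their maxima. Let $0<\delta\le\min\{d(p,q),d(q,p)\}$. In each case below, \eqref{eq:C1} and \eqref{eq:C2} hold, but $\Pi_T(\Omega)$ does not tend to zero a.s.
\begin{enumerate}
\item Assumption~\ref{as:sample} holds, $\J^*=p$, and $\Pi_0(\{q\})=1$.
\item The prior is uniform, so that Assumption~\ref{as:prior} holds; $\g_{t+1}$ maximizes $\J_t$, with a fixed rule for ties; and $\J^*$ is a suitable one of $p$ and $q$.
\end{enumerate}
\end{prop}
\begin{proof}
The set $\Omega\cap\cJ$ consists of the one wrong density, and $\J^t_\Omega$ equals it for all $t$. This gives \eqref{eq:C1}. The argument of $T_d$ lies in $[1/\rho,\rho]$, which gives \eqref{eq:C2}.

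In the first case, $\Pi_T(\Omega)=1$ for all $T$. In the second, neither the update \eqref{eq:post} nor the selection rule involves $\J^*$. The process $(\Pi_T)$ therefore has the same law whether $\J^*=p$ or $\J^*=q$. Since $\Pi_T(\{p\})+\Pi_T(\{q\})=1$, these two masses cannot both tend to zero a.s.
\end{proof}

\subsection{Extension to Adaptively Selected Control Laws}
The second failure occurs because the measured costs cancel from \eqref{eq:post}. If the update uses the likelihood of the measurements instead, the odds argument applies to any selection rule, including TS.

Let the measurement $y$ have a positive, jointly measurable density $p(y\mid\J,\g)$, with $p(y\mid\J,\g)\le\rho\,p(y\mid\J',\g)$ for all $\J,\J'\in\cJ$. Let $\mathcal F_t$ be generated by $\g_1,y_1,\ldots,\g_t,y_t,\g_{t+1}$. Suppose that, given $\mathcal F_t$, the measurement $y_{t+1}$ has density $p(\cdot\mid\J^*,\g_{t+1})$. Replace $\J(\g_i)$ by $p(y_i\mid\J,\g_i)$ in \eqref{eq:post}, and put
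\begin{align*}
p^t_A&=\frac1{\Pi_t(A)}\int_Ap(\cdot\mid\J,\g_{t+1})\,\Pi_t({\rm d}\J),\\
k_t(A)&=\KL\big(p(\cdot\mid\J^*,\g_{t+1})\,\big\|\,p^t_A\big).
\end{align*}

\begin{cor}\label{cor:adapt}
Suppose that for each $r>0$ there is a set $U_r$ of positive prior mass on which $\KL(p(\cdot\mid\J^*,\g)\|p(\cdot\mid\J,\g))\le r$ for all $\g$. If $\Pi_0(\Omega)>0$, then a.s.
\[
\limsup_{T\to\infty}\frac1T\log\Pi_T(\Omega)\le-\liminf_{t\to\infty}k_t(\Omega).
\]
\end{cor}
\begin{proof}
Define $\Lambda_T$ with $U=U_r$. As in Step~1, the increment $\Lambda_{t+1}-\Lambda_t=\log(p^t_\Omega/p^t_U)(y_{t+1})$ is at most $\log\rho$ in absolute value, and its conditional mean given $\mathcal F_t$ is $k_t(U)-k_t(\Omega)\le r-k_t(\Omega)$. Azuma's inequality \cite{azuma} states that a sum of $T$ martingale differences bounded by $c$ exceeds $x>0$ with probability at most $e^{-x^2/(2Tc^2)}$. Apply it to the centered increments with $c=2\log\rho$ and $x=rT$. The Borel--Cantelli lemma gives $\limsup_T\Lambda_T/T\le2r-\liminf_tk_t(\Omega)$ a.s. Now use $\log\Pi_T(\Omega)\le\Lambda_T$ and let $r\to0$ along a sequence.
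\end{proof}

\section{Conclusion}\label{sec:concl}
Under the sampling and support hypotheses that its proof requires, the convergence theorem of \cite{zheng} follows from the mean and the bounded differences of one quantity, the log posterior odds. The argument covers both divergences, any prescribed radius, and both readings of the conclusion. The theorem fails if either hypothesis is dropped. In particular, it fails for the maximizing rule combined with the update \eqref{eq:post}, and Corollary~\ref{cor:adapt} supplies an update for which adaptive selection is covered. The approximation, regret, and stability theorems of \cite{zheng} are separate statements and have not been reproved here.

\begin{thebibliography}{99}
\bibitem{kim} M.~J. Kim, ``Thompson sampling for stochastic control: The finite parameter case,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~12, 2017.
\bibitem{banjevic} D.~Banjevi\'c and M.~J. Kim, ``Thompson sampling for stochastic control: The continuous parameter case,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~10, 2019.
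\bibitem{zheng} K.~Zheng, D.~Shi, Y.~Shi, and L.~Wang, ``Thompson sampling-based learning and control for unknown dynamic systems,'' arXiv:2506.22186, 2025.
\bibitem{walker} S.~Walker, ``New approaches to Bayesian consistency,'' \emph{Ann. Statist.}, vol.~32, no.~5, pp.~2028--2043, 2004.
\bibitem{choi} T.~Choi and R.~V. Ramamoorthi, ``Remarks on consistency of posterior distributions,'' \emph{IMS Collections}, vol.~3, pp.~170--186, 2008.
\bibitem{xing} Y.~Xing and B.~Ranneby, ``Both necessary and sufficient conditions for Bayesian exponential consistency,'' arXiv:0812.1084, 2008.
\bibitem{schwartz} L.~Schwartz, ``On Bayes procedures,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~4, pp.~10--26, 1965.
\bibitem{bsw} A.~Barron, M.~J. Schervish, and L.~Wasserman, ``The consistency of posterior distributions in nonparametric problems,'' \emph{Ann. Statist.}, vol.~27, pp.~536--561, 1999.
\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe, ``Fast convergence rates for distributed non-Bayesian learning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~11, 2017; arXiv:1508.05161.
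\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.
\bibitem{tuynman} A.~Tuynman and T.~Mathieu, ``Optimal posterior e-values with non-convex parameter sets with applications to voting systems,'' arXiv:2606.29998, 2026.
\bibitem{barron} A.~R. Barron, ``Are Bayes rules consistent in information?'' in \emph{Open Problems in Communication and Computation}. Springer, 1987, pp.~85--91.
\bibitem{azuma} K.~Azuma, ``Weighted sums of certain dependent random variables,'' \emph{T\^ohoku Math. J.}, vol.~19, pp.~357--367, 1967.
\end{thebibliography}
\end{document}
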